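\documentclass[11pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cost}{\mathsf{C}}
\newcommand{\unif}{\mathrm{unif}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{Parallel Compression of Dense Stochastic Block Models:\\ a Threshold at Logarithmic Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partitioned structural entropy of Han, Guo, Zhou, Han, Bai and Zhang measures the information in a Stochastic Block Model once the labels inside each block are discarded. Their algorithm approaches it by a cascade, in which the encoder of the cross edges reads the output of the encoders of the blocks. We ask what remains possible when every block must compress its own adjacency lists without hearing from the others.

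Consider $n$ vertices in blocks of equal size $m$, fixed edge probabilities $p,q\in(0,1)$ inside and between blocks, and error probability at most $n^{-3}$. We find a sharp threshold at $m_*=\log n/(-2\log(q^3+(1-q)^3))$. If $m\ge(1+\varepsilon)m_*$, the entropy is attained up to $o(n)$ bits. If $m\to\infty$ and $m\le(1-\varepsilon)m_*$, then asymptotically at most half of the saving from discarding the labels survives, and exactly half survives if also $m\ge(2/3+\varepsilon)m_*$. The lower bound applies to arbitrary encoding maps and uses the representations of the symmetric group. We also show, for fixed $p,q\in(0,1)$ and every partition, that such encoders cannot beat the partitioned structural entropy by more than $O(\log^2n)$ bits, even if the decoder wants only the unlabeled graph.
\end{abstract}

\section{Introduction}
Entropy is the limit of lossless compression for an encoder that sees all of the data~\cite{Shannon}. Slepian and Wolf~\cite{SW} showed that, for memoryless sources, the same total rate suffices when the data is spread over encoders that cannot communicate. This changes if the decoder wants only a function of the data. Separate encoders can then sometimes reach the entropy of the function, as in the example of K\"orner and Marton~\cite{KM}, but in general they cannot.

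The structure of a network is such a function: it is what remains when the names of the vertices are dropped. Large networks are commonly stored by assigning each vertex, with its adjacency list, to one of several machines. The names are then the very means by which the machines refer to one another's data. \emph{Can the machines discard the names without talking to each other?}

\subsection{Compression of structures}
Tur\'an~\cite{Turan} and Naor~\cite{Naor} studied short descriptions of unlabeled graphs. Choi and Szpankowski~\cite{CS} computed the entropy of the unlabeled Erd\H{o}s--R\'enyi graph and gave a matching algorithm. Han, Guo, Zhou, Han, Bai and Zhang~\cite{Han} treated the Stochastic Block Model (SBM), where one keeps the block of each vertex and forgets its label within the block.

The difficulty in~\cite{Han} is consistency. The edges inside and between blocks are compressed separately, and the decoded parts must use the same ordering of the vertices. This is achieved by a cascade: the blocks are encoded and decoded first, and the cross edges are encoded in the resulting order. The decoders work in parallel, but the encoders do not. Here we give each block its own encoder, which sees all edges meeting that block and nothing else. For fixed edge probabilities in $(0,1)$ and error probability at most $n^{-3}$, we prove the following.
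\begin{itemize}
\item For blocks of equal size, the partitioned structural entropy is attained up to $o(n)$ bits when that size exceeds an explicit threshold $m_*=\Theta(\log n)$ by a constant factor.
\item If the block size tends to infinity but is below $m_*$ by a constant factor, then asymptotically at least half of the saving is lost. Between $\frac23m_*$ and $m_*$, away from the endpoints, exactly half is lost.
\item For every partition, allowing the decoder to forget the partition does not bring the cost more than $O(\log^2n)$ bits below the partitioned structural entropy.
\end{itemize}

The threshold has a local cause. The bipartite graph between two small blocks may have a symmetry that moves vertices on both sides at once, and then neither encoder can describe its own side independently. Simultaneous transpositions can be removed at a price of one parity bit per block. Simultaneous $3$-cycles have no such cheap remedy, and they become abundant exactly below $m_*$. The fraction one half appears because the largest irreducible representations of $S_m$ have dimension $(m!)^{1/2+o(1)}$.

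\subsection{Related works}
Delgosha and Anantharam~\cite{DA} proved a Slepian--Wolf theorem for correlated sparse marked graphs, which are recovered with their labels. Vippathalla, Badiu and Coon~\cite{VBC} determined the rate of compressing a graph or a structure with side information at the decoder. Their rates are normalized by $\binom n2$, a scale at which the labels are invisible. Our encoders form a block version of the referee model of Becker et al.~\cite{Becker}. That model has been studied for the reconstruction of labeled graphs~\cite{Becker,MPRT} and for problems such as connectivity; see~\cite{HL} and its references. We know of no earlier result on how much it saves to recover only the structure in this model.

Several of our tools come from elsewhere. Describing an object by a canonical form and a coset is the basis of shuffle coding~\cite{Kunze}, which has a single encoder. Discarding representations of large dimension is the mechanism behind Gowers's quasirandom groups~\cite{Gowers}, and the use of character ratios for a walk generated by a conjugacy class goes back to Diaconis and Shahshahani~\cite{DS}. Spreading a small relative entropy over many coordinates is familiar from parallel repetition~\cite{Raz}.

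\section{Preliminaries}
Logarithms are to base $2$, and $D(\cdot\|\cdot)$ denotes relative entropy.

\subsection{Partitioned structural entropy}
Let $V=V_1\cup\dots\cup V_r$ be a known partition of $n$ vertices. In the random graph $G$, whose law we denote by $P$, pairs are joined independently, with probability $p$ inside a block and $q$ between blocks. The group $\Gamma=\prod_i\Sym(V_i)$ acts on graphs and preserves $P$.

\begin{defn}[Partitioned structure, \cite{Han}]
The partitioned structure $S$ of $G$ is its $\Gamma$-orbit. Its entropy $H_S$ is the partitioned structural entropy.
\end{defn}

Write $H_G$ for the entropy of $G$ and $\Aut_\Gamma(G)$ for the stabilizer of $G$ in $\Gamma$. Then
\begin{equation}\label{eq:orbit}
P(S)=P(G)\,|\Gamma|/|\Aut_\Gamma(G)|.
\end{equation}

\begin{theorem}[Han et al., \cite{Han}]
For two blocks of equal size and $p,q,1-p\gg n^{-1}\log n$, we have $H_S=H_G-\log|\Gamma|+o(1)$, and the cascade encoder has expected length at most $H_S+O(n)$.
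\end{theorem}

For fixed $p,q\in(0,1)$, the formula
\begin{equation}\label{eq:HS}
H_S=H_G-\log|\Gamma|+o(1)
\end{equation}
holds for every partition, by~\eqref{eq:orbit} and Lemma~\ref{lem:robust} below. So $\log|\Gamma|$ is the saving available to a single encoder.

\subsection{Parallel codes -- Our results}
The \emph{pieces} of $G$ are the graphs $G_{ii}=G[V_i]$ and the bipartite graphs $G_{ij}=G_{ji}=G[V_i,V_j]$. The \emph{view} of block $i$ is $X_i=(G_{ij})_{1\le j\le r}$. The pieces are independent, and each belongs to at most two views.

\begin{defn}[Parallel code]
A parallel code consists of deterministic maps sending each view $X_i$ to a binary string $M_i=M_i(X_i)$, and a decoder that recovers $S$ from $M=(M_1,\dots,M_r)$ with probability at least $1-n^{-3}$. So that the concatenation can be parsed, we require that the possible values of $M_i$, given $M_1,\dots,M_{i-1}$, form a prefix-free set. Let $\cost$ be the least expected total length of a parallel code.
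\end{defn}

No limit is placed on running time. Kraft's and Fano's inequalities show that every parallel code satisfies
\begin{equation}\label{eq:fano}
\bE\sum_i|M_i|\ \ge\ H(M)=H_G-H(G\mid M),\qquad H(M)\ge H_S-2,\qquad H(G\mid M)\le\log|\Gamma|+2.
\end{equation}
Put
\[
\rho=q^3+(1-q)^3,\qquad m_*=\frac{\log n}{2\log(1/\rho)},
\]
so that $\rho^{2m_*}=1/n$. For $q=1/2$ this gives $m_*=\frac14\log n$.

\begin{theorem}\label{thm:main}
Fix $p,q\in(0,1)$ and $\varepsilon>0$. Suppose all blocks have size $m=m(n)$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $m\ge(1+\varepsilon)m_*$, then $\cost=H_S+o(n)$, and this is achieved with zero error.
\item[(ii)] If $m\to\infty$ and $m\le(1-\varepsilon)m_*$, then $\cost\ge H_S+(\frac12-o(1))\log|\Gamma|$.
\item[(iii)] If $(\frac23+\varepsilon)m_*\le m\le(1-\varepsilon)m_*$, then $\cost=H_S+(\frac12+o(1))\log|\Gamma|$.
\end{enumerate}
\end{theorem}

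Since $\log|\Gamma|\sim n\log m$, the saving $H_G-\cost$ jumps from about $\frac12n\log\log n$ to about $n\log\log n$ at $m_*$. We prove (ii) in Section~\ref{sec:lower}, and the upper bounds in (i) and (iii) in Section~\ref{sec:alg}. General partitions are treated in Section~\ref{sec:general}.

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:lower}
We use three known facts.

\begin{lemma}[Shearer's inequality for relative entropy; see \cite{MT}]\label{lem:shearer}
Let $P$ be a product law on a finite set and $Q$ any law on that set. If a random set $F$ of coordinates contains each coordinate with probability at most $\vartheta$, then the marginals satisfy $\bE_F\,D(Q_F\|P_F)\le\vartheta D(Q\|P)$.
\end{lemma}

\begin{lemma}[Finner, \cite{Finner}]\label{lem:finner}
Let $Y_i\ge0$ be functions of independent variables, each of which affects at most two of the $Y_i$. Then $\bE\prod_iY_i\le\prod_i(\bE Y_i^2)^{1/2}$.
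\end{lemma}

If moreover $Y_i\le1$ and $\bE\sum_iY_i=\mu$, then applying this to $e^{-Y_i/2}$ and using Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\Big(\sum_iY_i\le\mu/2\Big)\le e^{\mu/4-(1-1/e)\mu/2}\le e^{-\mu/16}.
\end{equation}

\begin{lemma}[Characters at a $3$-cycle]\label{lem:char}
Let an irreducible representation of $S_m$ have hook lengths $h_1,\dots,h_m$. Its dimension is $m!/\prod_xh_x$, and its character at a $3$-cycle, divided by its dimension, is
\[
\frac{3}{(m-1)(m-2)}\Big(\frac1m\sum_xh_x^2-\frac{3m-1}2\Big).
\]
\end{lemma}

The first statement is the hook formula. The second is the classical expression $\big(\sum_xc_x^2-\binom m2\big)/\big(2\binom m3\big)$ in terms of the contents $c_x$ (see~\cite{Ingram,Jucys}), rewritten with the identity $\sum_xh_x^2=m^2+\sum_xc_x^2$ from~\cite[Section~I.1]{Mac}.

The proof sets two facts against each other. To resolve simultaneous $3$-cycles, the messages must be sensitive to almost every $3$-cycle in $\Gamma$. But if more than half of the saving is attained, the relabelings that preserve the messages are, in a weak sense, closed under multiplication by $3$-cycles.

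Throughout the section we fix a parallel code for each $n$. Note that $m=O(\log n)$.

\subsection{Twists and sensitivity}
A \emph{triple} is a $3$-element subset of a block. There are $rJ$ triples, where $J=\binom m3$. For a triple $T$, let $Z_T\le\Gamma$ be the group of order $3$ that rotates $T$. For a set $R$ of triples in distinct blocks, let $Z_R=\prod_{T\in R}Z_T$.

Call $G_{ij}$, $i\ne j$, \emph{special} if there is exactly one pair of triples $T\subset V_i$, $T'\subset V_j$ with the following properties: the edges between $T$ and $T'$ form a perfect matching, the vertices of $T$ have the same neighbors in $V_j\setminus T'$, and the vertices of $T'$ have the same neighbors in $V_i\setminus T$. Rotating $T$ and rotating $T'$ then produce the same three equally likely special pieces, which we call the \emph{twists} of $G_{ij}$.

A given pair $(T,T')$ has the listed properties with probability $6q^3(1-q)^6\rho^{2m-6}$. Condition on this. Two rows of the piece that are not both in $T$ differ in each column outside $T'$ independently, with probability at least $\min(q,1-q)$. So with probability $1-o(1)$ all such pairs of rows differ in more than two places, and likewise for columns. In that case $(T,T')$ is unique. Hence the probability $\beta$ that a piece is special is $\Omega(\rho^{2m})$, and for large $n$
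\[
b:=\beta r\ge n^{\varepsilon/2}.
\]
Set $\theta=b^{-1/2}$ and $\eta=b^{-1/10}$.

For a view $y$ of block $i$, let $B(y)$ be the set of triples outside $V_i$ that belong to its special pieces. The group $Z_{B(y)}$ acts freely on the orbit of $y$ by twisting these pieces, and it preserves $B(y)$. For $R\subset B(y)$ and $T\in B(y)\setminus R$, choose $z$ uniformly from
\[
\{z\in Z_{R\cup\{T\}}:M_i(zy)=M_i(y)\}.
\]
Let $a$ be the law of the $T$-coordinate of $z$, and put $\lambda_i(y,T,R)=\|a-\unif\|_1\in[0,2]$. The \emph{sensitivity} of encoder $i$ to $T\in B(y)$ is
\[
\lambda_i(y,T)=\frac1\theta\int_0^\theta\bE\,\lambda_i(y,T,R_s)\,ds,
\]
where $R_s$ contains each member of $B(y)\setminus\{T\}$ independently with probability $s$. For $T\notin B(y)$ put $\lambda_i(y,T)=0$. The purpose of $R_s$ is to prevent a short checksum from counting as sensitivity to every triple.

\begin{lemma}\label{lem:cut}
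Let $\cT$ be the set of triples $T$ with $\sum_i\bE\lambda_i(X_i,T)<\eta b/J$. Then $\tau:=|\cT|/(rJ)=O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
Let $\bar G$ be obtained from $G$ by replacing each special piece with the set of its three twists. Given $\bar G$, the actual twists are independent and uniform. Let $E$ be the set of special pieces with both triples in $\cT$, and let $F$ consist of $\bar G$ and the twists outside $E$. Then
\begin{equation}\label{eq:cut}
\bE|E|\log3=H(G\mid F)\le H(G\mid M)+\sum_iH(M_i\mid F).
\end{equation}
The two triples of a special piece are independent and uniform, by symmetry. So if $\tau_i$ is the density of $\cT$ among the triples of $V_i$, then $\bE|E|=\beta\sum_{i<j}\tau_i\tau_j\ge\frac b2(\tau^2r-1)$.

Fix $i$ and a value of $\bar G$, which determines $B=B(X_i)$. For $R\subset B$, let $d(R)$ be the conditional entropy of $M_i$ given the twists indexed by $B\setminus R$. As the twists are independent, $d$ is monotone and submodular, and $d(R)\le|R|\log3$. The increment $d(R\cup\{T\})-d(R)$ is the mutual information between $M_i$ and the twist at $T$, given the twists outside $R\cup\{T\}$. It therefore equals the expectation of $D(a\|\unif)$, with $a$ as above. On three points, $D(a\|\unif)\le\log(1+3\|a-\unif\|_2^2)\le3\|a-\unif\|_1$. Thus, for every $R\subset B$,
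\[
d(B\cap\cT)\le|R|\log3+3\sum_{T\in(B\cap\cT)\setminus R}\bE[\lambda_i(X_i,T,R)\mid\bar G].
\]
Choose $s$ uniformly in $[0,\theta]$, and let $R$ contain each member of $B$ independently with probability $s$. Averaging over $R$ and $\bar G$ gives
\[
H(M_i\mid F)\le\bE\,d(B\cap\cT)\le\theta b\log3+3\sum_{T\in\cT}\bE\lambda_i(X_i,T).
\]
The sum of these bounds over $i$ is at most $rb(\theta\log3+3\eta)$. Substitute this and~\eqref{eq:fano} into~\eqref{eq:cut}, and divide by $rb$. Since $b\le r$, we get $\tau^2=O(1/r+(\log m!)/b+\theta+\eta)=O(\eta)$.
\end{proof}

\subsection{Relabelings that preserve the messages}
For a set $K$ of encoders, write $X_K$ and $M_K$ for their views and messages. Let $\cG$ be the set of graphs for which
\begin{equation}\label{eq:watch}
\sum_{i\in K}\lambda_i(X_i,T)\ge\frac{\eta b}{2Jm}\qquad\text{for every triple }T\notin\cT.
\end{equation}
For $\pi\in\Gamma$ define
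\[
\cE_\pi=\{G\in\cG:\ \pi^{-1}G\in\cG,\ M_K(\pi^{-1}G)=M_K(G)\},\qquad f(\pi)=P(\cE_\pi).
\]
The event $\cE_\pi$ depends only on $X_K$. Write $\|f\|^2=\sum_\pi f(\pi)^2$.

\begin{lemma}\label{lem:norm}
There is a set $K$ for which $\log\|f\|^2\ge H(G\mid M)-o(\log|\Gamma|)$.
\end{lemma}

\begin{proof}
Let $G'$ be a conditionally independent copy of $G$ given $M$. With probability at least $1-2n^{-3}$ both are decoded correctly, and then we choose $\pi\in\Gamma$ with $G=\pi G'$ by a fixed rule. Otherwise put $\pi=1$. We have
\begin{equation}\label{eq:Hpi}
H(G\mid M)=H(G'\mid G)\le H(\pi)+2.
\end{equation}

Include each encoder in $K$ independently with probability $1/m$. For $T\notin\cT$, the left side of~\eqref{eq:watch} has mean at least $\eta b/(Jm)=n^{\Omega(1)}$. By~\eqref{eq:tail}, applied to $Y_i=\mathbf 1_{i\in K}\lambda_i(X_i,T)/2$, and a union bound, \eqref{eq:watch} holds with probability $1-o(1)$. Each piece lies in $X_K$ with probability at most $2/m$, so Lemma~\ref{lem:shearer} gives $\bE_KI(\pi;X_K)\le\frac2mI(\pi;G)\le\frac2m\log|\Gamma|$. We may therefore fix $K$ with $P(\cG)=1-o(1)$ and $I(\pi;X_K)\le\frac4m\log|\Gamma|$.

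Let $\cA$ be the event that $G$ and $G'$ are both decoded correctly and both lie in $\cG$. It has probability $1-o(1)$, so $H(\pi\mid\cA)\ge H(\pi)-o(\log|\Gamma|)$. Given $\pi$ and $\cA$, the variable $X_K$ lies in a set of $P$-measure $f(\pi)$. Its conditional law thus has relative entropy at least $-\log f(\pi)$ from its unconditional law. It follows that
\[
\Pr(\cA)\,\bE[-\log f(\pi)\mid\cA]\le I(X_K;\pi,\mathbf 1_\cA)\le\tfrac4m\log|\Gamma|+1=o(\log|\Gamma|).
\]
By Jensen's inequality, $\log\|f\|^2\ge H(\pi\mid\cA)+2\,\bE[\log f(\pi)\mid\cA]$. Now apply~\eqref{eq:Hpi}.
\end{proof}

Fix this $K$, and let $\nu=f^2/\|f\|^2$, a probability law on $\Gamma$. For $\pi$ in its support put
\[
\sigma_T(\pi)=1-\max_{z\in Z_T}\frac{\nu(z\pi)}{\nu(Z_T\pi)}.
\]
This is the error probability of the best guess of $\pi$ from its coset $Z_T\pi$.

\begin{lemma}\label{lem:smooth}
Fix $\gamma>0$. If $n$ is large and $\|f\|^2\ge|\Gamma|^{1/2+2\gamma}$, then $\frac1{rJ}\sum_T\bE_\nu\sigma_T\ge\frac1{9m^2}$.
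\end{lemma}

\begin{proof}
Let $v(G)=\mathbf 1_\cG(G)\,e_{M_K(G)}$, where the vectors $e_x$ are orthonormal. Then $v$ has norm at most $1$ in a vector-valued space $L^2(P)$ on which $\Gamma$ acts unitarily, and $f(\pi)=\langle\pi v,v\rangle$. Decompose $v=\sum_\xi v_\xi$ into isotypic components. Here $\xi$ runs over the irreducible representations of $\Gamma$, and we write $d_\xi$ for the dimension. By Schur's orthogonality relations, the functions $f_\xi(\pi)=\langle\pi v_\xi,v_\xi\rangle$ are orthogonal and satisfy $\|f_\xi\|^2\le|\Gamma|\,\|v_\xi\|^4/d_\xi$. Their sum is $f$, and
\begin{equation}\label{eq:high}
\sum_{d_\xi\ge|\Gamma|^{1/2-\gamma}}\|f_\xi\|^2\le|\Gamma|^{1/2+\gamma}\le|\Gamma|^{-\gamma}\|f\|^2.
\end{equation}

Let $Lf(\pi)$ be the average of $f(c\pi)$ over all $3$-cycles $c\in\Gamma$. The operator $L$ multiplies $f_\xi$ by a scalar in $[-1,1]$. Each $\xi$ is given by $r$ Young diagrams, with $n$ hooks in all. By Lemma~\ref{lem:char} the scalar is
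\[
\frac3{(m-1)(m-2)}\Big(\overline{h^2}-\frac{3m-1}2\Big),
\]
where $\overline{h^2}$ is the mean square of these $n$ hook lengths. Their product is $|\Gamma|/d_\xi$. If $d_\xi<|\Gamma|^{1/2-\gamma}$, the AM--GM inequality gives
\[
\overline{h^2}\ge(|\Gamma|/d_\xi)^{2/n}\ge(m/e)^{1+2\gamma}.
\]
As $m\to\infty$, the scalar is then at least $2/m$. Together with~\eqref{eq:high}, this yields $\langle f,Lf\rangle\ge\|f\|^2/m$.

If a law $\mu$ on $\mathbb Z_3$ has largest mass $1-\sigma$, then $\sum_z\sqrt{\mu(z)\mu(z+1)}\le3\sqrt\sigma$. Since $f/\|f\|=\sqrt\nu$, applying this on every coset of $Z_T$ gives
\[
\frac1m\le\frac{\langle f,Lf\rangle}{\|f\|^2}\le\frac3{rJ}\sum_T\bE_\nu\sqrt{\sigma_T}.
\]
The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Invariance excludes sensitivity}
\begin{lemma}\label{lem:chain}
Let $Q$ be a joint law of $\pi\in\Gamma$ and a view $y$ of block $i$, such that $\pi$ has law $\nu$ and $M_i(\pi^{-1}y)=M_i(y)$ almost surely. Let $Q_0=\nu\otimes P_{X_i}$ and $\Delta=D(Q\|Q_0)$. Then
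\[
\bE_Q\sum_T\sigma_T(\pi)\lambda_i(y,T)=O\big(b^{7/8}(1+\Delta)\big),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Under both $Q$ and $Q_0$, give the blocks independent uniform marks $t=(t_j)\in[0,1]^r$, independent of $(\pi,y)$. Let $R=\{T_1,\dots,T_k\}$ be the triples of $B(y)$ whose blocks have mark less than $\theta$, listed in decreasing order of mark. Put $\lambda_{(l)}=\lambda_i(y,T_l,\{T_{l+1},\dots,T_k\})$. By the definition of sensitivity,
\begin{equation}\label{eq:marks}
\theta\,\bE_Q\sum_T\sigma_T(\pi)\lambda_i(y,T)=\bE_Q\sum_{l\le k}\sigma_{T_l}(\pi)\lambda_{(l)}.
\end{equation}

\emph{Step 1: the chain rule.} Condition on $t$, the orbit $Z_Ry$ and the coset $Z_R\pi$. The first two determine $R$. Choose base points and write $\pi=z\pi_0$ and $y=uy_0$, with $z,u\in Z_R\cong\mathbb Z_3^k$. Under $Q_0$ the variables $z$ and $u$ are independent, $u$ is uniform, and $z$ has the law $\mu$ induced by $\nu$. The same holds for $z$ and $w=u-z$. Define $g(u)=M_i(uy_0)$ and $g'(w)=M_i(\pi_0^{-1}wy_0)$. Under $Q$ we have $g(u)=g'(w)$. Condition also on this common value $x$.

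By the chain rule, the expected relative entropy of the conditional $Q$-law of $(z,u)$ from $\mu\otimes\unif(g^{-1}(x))$ is at most $\Delta$. So is that of $(z,w)$ from $\mu\otimes\unif(g'^{-1}(x))$. Now reveal the coordinates in order. The histories $(z_{<l},u_{<l})$ and $(z_{<l},w_{<l})$ determine each other. Given the history, let $\mu_l\otimes a_l$ be the law of $(z_l,u_l)$ under the first product law, and let $\mu_l\otimes a_l'$ be the law of $(z_l,w_l)$ under the second. Let $D_l$ and $D_l'$ be the relative entropies of the corresponding conditional $Q$-laws from these. Then
\[
\bE_Q\sum_lD_l\le\Delta,\qquad\bE_Q\sum_lD_l'\le\Delta,\qquad\|a_l-\unif\|_1=\lambda_{(l)}.
\]
Pinsker's inequality, used twice, gives
\[
\sum_{c\in\mathbb Z_3}\mu_l(c)\,\|a_l(\cdot+c)-a_l'\|_1\le e_l:=\sqrt{2D_l}+\sqrt{2D_l'}.
\]
Let $s_l=1-\max_c\mu_l(c)$. Two values of $c$ have $\mu_l(c)\ge s_l/2$, so $s_l\|a_l(\cdot+1)-a_l\|_1\le2e_l$. On $\mathbb Z_3$ we have $\|a_l-\unif\|_1\le\frac23\|a_l(\cdot+1)-a_l\|_1$. Hence $s_l\lambda_{(l)}\le2(\sqrt{D_l}+\sqrt{D_l'})$, and by the Cauchy--Schwarz inequality
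\begin{equation}\label{eq:step1}
\bE_Q\sum_ls_l\lambda_{(l)}\le4\sqrt{\Delta\,\bE_Qk}.
\end{equation}

\emph{Step 2: from $s_l$ to $\sigma_{T_l}$.} Put $\zeta=b^{-1/8}$ and $Y=\sum_l\sigma_{T_l}(\pi)\mathbf 1_{s_l<\zeta}$. Then $Y\le k$, and both are functions of $(\pi,t,R)$.

Under $Q_0$, the pair $(t,R)$ is independent of $\pi$, and $s_l$ is the error probability of the best guess of $z_l$ from the coset $Z_{\{T_l,\dots,T_k\}}\pi$. Further information cannot increase this error. So the conditional mean of $\sigma_{T_l}(\pi)$, given $t$, $R$ and that coset, is at most $s_l$. Also $k$ is binomial with mean at most $\theta b=\sqrt b$. Thus
\[
\bE_{Q_0}Y\le\zeta\sqrt b,\qquad\bE_{Q_0}2^{(k-2\sqrt b)_+}\le1+2^{-2\sqrt b}e^{\sqrt b}\le2.
\]
Given $t$, the set $R$ depends only on the pieces $G_{ij}$ with $t_j<\theta$. By Lemma~\ref{lem:shearer}, applied given $\pi$, the $Q$-law of $(\pi,t,R)$ has relative entropy at most $\theta\Delta$ from its $Q_0$-law. The variational formula for relative entropy now gives $\bE_Q(k-2\sqrt b)_+\le\theta\Delta+1$. Applying Pinsker's inequality to $\min(Y,2\sqrt b)$ as well, we obtain
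\begin{equation}\label{eq:step2}
\bE_Qk\le3\sqrt b\,(1+\Delta),\qquad\bE_QY\le\zeta\sqrt b+2\sqrt b\sqrt{\theta\Delta}+\theta\Delta+1.
\end{equation}

Finally, $\sum_l\sigma_{T_l}(\pi)\lambda_{(l)}\le\zeta^{-1}\sum_ls_l\lambda_{(l)}+2Y$. By~\eqref{eq:step1} and~\eqref{eq:step2}, the right side has $Q$-expectation $O(b^{3/8}(1+\Delta))$. Substitute this into~\eqref{eq:marks} and divide by $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By~\eqref{eq:HS} and~\eqref{eq:fano}, it suffices to rule out that $H(G\mid M)\ge(\frac12+3\gamma)\log|\Gamma|$ for a fixed $\gamma>0$ and infinitely many $n$. For large such $n$, Lemma~\ref{lem:norm} shows that Lemma~\ref{lem:smooth} applies.

Draw $\pi$ from $\nu$ and then $G$ from $P(\cdot\mid\cE_\pi)$. Call the joint law $Q$. As $\|f\|\ge1$,
\[
D(Q\|\nu\otimes P)=-\bE_\nu\log f=\tfrac12\big(H(\nu)-\log\|f\|^2\big)\le\tfrac12\log|\Gamma|.
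\]
Each piece lies in at most two views. So by Lemma~\ref{lem:shearer}, the quantities $\Delta_i=D(Q_{\pi,X_i}\|\nu\otimes P_{X_i})$ sum to at most $\log|\Gamma|=r\log m!$. Lemma~\ref{lem:chain} gives
\[
\bE_Q\sum_T\sigma_T(\pi)\sum_{i\in K}\lambda_i(X_i,T)=O(rb^{7/8}\log m!).
\]
On the other hand, $G\in\cG$ under $Q$. By~\eqref{eq:watch} and Lemmas~\ref{lem:cut} and~\ref{lem:smooth}, the same expectation is at least
\[
\frac{\eta b}{2Jm}\cdot rJ\Big(\frac1{9m^2}-\tau\Big)=\Omega(rb^{9/10}m^{-3}).
\]
Since $b\ge n^{\varepsilon/2}$ and $m=O(\log n)$, the two bounds contradict each other.
\end{proof}

\section{Parallel Compression Algorithms}\label{sec:alg}
Choose subgroups $W_i\le\Sym(V_i)$ and put $W=\prod_iW_i$. For $i<j$, let $C_{ij}$ be the lexicographically first member of the $(W_i\times W_j)$-orbit of $G_{ij}$, and let $A_{ij}\le W_i\times W_j$ be its stabilizer. By a fixed rule depending only on $G_{ij}$, choose \emph{frames} $\alpha_{ij}\in W_i$ and $\alpha_{ji}\in W_j$ with
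\[
G_{ij}=(\alpha_{ij},\alpha_{ji})C_{ij}.
\]
Encoders $i$ and $j$ can both compute all of this. Similarly write $G_{ii}=\alpha_{ii}C_{ii}$, and let $L_{ii}\le W_i$ be the stabilizer of $C_{ii}$.

Let $L_{ij}=\{g\in W_i:(g,1)\in A_{ij}\}$, and let $N_{ij}$ be the projection of $A_{ij}$ to $W_i$. Define $L_{ji},N_{ji}\le W_j$ likewise. Since $|A_{ij}|=|N_{ij}||L_{ji}|=|L_{ij}||N_{ji}|$, we may set
\[
\kappa_{ij}=\kappa_{ji}=\frac{|A_{ij}|}{|L_{ij}||L_{ji}|}=\frac{|N_{ij}||N_{ji}|}{|A_{ij}|}.
\]
This is the order of the common quotient in Goursat's lemma. It exceeds $1$ only if some element of $A_{ij}$ moves vertices on both sides.

In both algorithms, an encoder assigns a probability to its data and uses a Shannon code. The length exceeds the \emph{ideal length}, minus the logarithm of that probability, by at most one bit. The assignment of encoder $i$ depends only on the forms $C_{ji}$ with $j<i$, which it knows and which earlier encoders have sent. So the messages can be parsed. We write $P[C_{ij}]$ for the probability of the orbit of $C_{ij}$.

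\subsection{Above the threshold}
\begin{theorem}\label{thm:frames}
For every partition, all $p,q$ and all subgroups $W_i$, there is a zero-error parallel code of expected length at most
\[
H_S+\log[\Gamma:W]+\sum_{i<j}\bE\log\kappa_{ij}+r.
\]
\end{theorem}

\begin{proof}
Encoder $i$ forms the tuple of cosets $x_i=(\alpha_{ij}L_{ij})_{j}\in\prod_jW_i/L_{ij}$. It sends $(C_{ij})_{j\ge i}$ and the orbit $W_ix_i$ under simultaneous left multiplication. The decoder picks any member $w_ix_i$ of each orbit and applies its cosets to the forms $C_{ij}$. This is well defined because $L_{ij}\times L_{ji}\le A_{ij}$. The result is $(w_1,\dots,w_r)G$, which has structure $S$.

Encoder $i$ assigns to its data the probability
\[
\frac{|W_ix_i|}{\prod_j[W_i:L_{ij}]}\ \prod_{j\ge i}P[C_{ij}].
\]
We have $P[C_{ij}]=P(G_{ij})|W_i||W_j|/|A_{ij}|$ for $i<j$, and $P[C_{ii}]=P(G_{ii})[W_i:L_{ii}]$. So the product of the $r$ assigned probabilities is $P(G)\prod_i|W_ix_i|/\prod_{i<j}\kappa_{ij}$. An element of $W_i$ that fixes $x_i$ fixes every piece, and hence fixes $G$. Therefore $\prod_i|W_ix_i|\ge|W|/|\Aut_\Gamma(G)|$. By~\eqref{eq:orbit}, the product is at least $P(S)/([\Gamma:W]\prod_{i<j}\kappa_{ij})$. Take logarithms and expectations.
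\end{proof}

Let $\rho_k=q^k+(1-q)^k$, so that $\rho=\rho_3$. We have $\rho_k\le\rho_2^{k/2}$ for $k\ge2$, and $\rho_2^2\le\rho$ by the Cauchy--Schwarz inequality. Suppose $g$ moves $s$ vertices of $V_i$ and $h$ moves $t$ vertices of $V_j$. Then $(g,h)$ moves at least $(s|V_j|+t|V_i|)/2$ entries of the matrix $G_{ij}$. The matrix is constant on a given $k$-cycle of entries with probability $\rho_k$. Hence
\begin{equation}\label{eq:fix}
\Pr\big((g,h)G_{ij}=G_{ij}\big)\le\rho_2^{(s|V_j|+t|V_i|)/4}.
\end{equation}

In the rest of this section $q\in(0,1)$ is fixed, all blocks have size $m$, and $W_i=\Alt(V_i)$. Call $G_{ij}$ \emph{rigid} if $A_{ij}$ is trivial.

\begin{lemma}\label{lem:aut}
There is a constant $k_0=k_0(q)$ such that, for large $m$,
\[
\Pr(G_{ij}\text{ is not rigid})\le m^{k_0}\rho^m,\qquad\Pr(\kappa_{ij}>1)\le m^{k_0}\rho^{2m},\qquad\Pr(|A_{ij}|>m^{k_0})\le\rho^{20m}.
\]
\end{lemma}

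\begin{proof}
There are at most $m^{s+t}$ pairs $(g,h)$ with given $s$ and $t$. By~\eqref{eq:fix}, there is a constant $k_1$ such that, with probability at least $1-\rho^{20m}$, no pair with $s+t>k_1$ fixes $G_{ij}$. Only $m^{O(1)}$ pairs remain, which proves the third bound.

A nontrivial even permutation $g$ has a cycle of length at least $3$ or has two $2$-cycles. So it preserves a given column with probability at most $\max(\rho_3,\rho_2^2)=\rho$. If $(g,h)$ fixes $G_{ij}$, then $g$ preserves each of the $m-t$ columns fixed by $h$. For $g\ne1$ this has probability at most $\rho^{m-t}$. If $h\ne1$, there is a similar condition of probability at most $\rho^{m-s}$, on a disjoint set of entries. Summing over the remaining pairs gives the first two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Here $\log[\Gamma:W]=r$ and $\log\kappa_{ij}\le2\log m!$. By Theorem~\ref{thm:frames} and Lemma~\ref{lem:aut}, the expected length is at most $H_S+2r+r^2m^{O(1)}\rho^{2m}$. For $m\ge(1+\varepsilon)m_*$ we have $r=o(n)$ and $m^{O(1)}\rho^{2m}\le n^{-1-\Omega(1)}$. The lower bound is in~\eqref{eq:fano}.
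\end{proof}

\subsection{Below the threshold}
We now pair the blocks and give partners the same relabeling. An ambiguous piece can then usually be described in the frame of a neighboring piece.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By (ii) and~\eqref{eq:HS}, it suffices to give a code of expected length at most $H_G-(\frac12-o(1))\log|\Gamma|$. Identify every block with $\{1,\dots,m\}$, so that all $W_i$ are the same group, of order $m!/2$. Pair the blocks as $\{1,2\},\{3,4\},\dots$, and write $i^*$ for the partner of $i$. For $i<i^*$ put $\omega_i=\omega_{i^*}=\alpha_{ii^*}^{-1}$, which both partners know. The decoder will recover $\tilde G=(\omega_1,\dots,\omega_r)G$.

Encoder $i$ sends $\tilde G_{ii}$ directly, with ideal length $-\log P(G_{ii})$. If $r$ is odd, put $\omega_r=1$, let encoder $i$ send $\tilde G_{ir}$ in the same way, and disregard block $r$ below.

\emph{Pieces between partners.} For $i<i^*$, encoder $i$ sends $C_{ii^*}$ and $\alpha_{ii^*}^{-1}\alpha_{i^*i}$, which determine $\tilde G_{ii^*}$. The ideal length is
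\[
-\log P[C_{ii^*}]+\log(m!/2)=-\log P(G_{ii^*})-\log(m!/2)+\log|A_{ii^*}|.
\]
By Lemma~\ref{lem:aut}, $\bE\log|A_{ii^*}|=o(1)$. These pieces provide the whole saving.

\emph{Other pieces.} Let $i<j$ lie in different pairs. Define the \emph{class} of a matrix $(g,h)C_{ij}$ to be $(gN_{ij}\times hN_{ji})C_{ij}$. The classes partition the orbit of $C_{ij}$ into sets of size $\kappa_{ij}$, and $W_i\times W_j$ permutes them. Encoder $i$ sends $C_{ij}$ and $\omega_i\alpha_{ij}N_{ij}$, and encoder $j$ sends $\omega_j\alpha_{ji}N_{ji}$. This specifies the class of $\tilde G_{ij}$. Encoder $i$ also sends the lexicographic rank of
\[
Y_{ij}=(\omega_i,\alpha_{j^*i}^{-1})G_{ij}
\]
within its class. The total ideal length is
\[
-\log P[C_{ij}]+\log[W_i:N_{ij}]+\log[W_j:N_{ji}]+\log\kappa_{ij}=-\log P(G_{ij}).
\]
If $\kappa_{ij}=1$, the decoder knows $\tilde G_{ij}$. If $G_{ij^*}$ is rigid, then encoder $j^*$ has sent the exact permutation $\omega_j\alpha_{j^*i}$, which takes $Y_{ij}$ to $\tilde G_{ij}$. The decoder then finds the class of $Y_{ij}$, then $Y_{ij}$ from its rank, and then $\tilde G_{ij}$.

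\emph{Exceptional pieces.} For $i,j$ in different pairs, in either order, say that $G_{ij}$ is \emph{stuck at $i$} if $\kappa_{ij}>1$ and $G_{ij^*}$ is not rigid. Encoder $i$ can recognize this event. By Lemma~\ref{lem:aut} and the assumption $m\ge(\frac23+\varepsilon)m_*$, it has probability at most $m^{2k_0}\rho^{3m}\le n^{-1-\varepsilon}$. The only pieces not yet decoded are those with $i<j$ that are stuck at $i$. We make two additions.

First, for every piece stuck at $i$, encoder $i$ sends the index of the piece, the piece in its original labels, and $\omega_i$. This costs $O(1)$ bits per encoder in expectation. It settles all pieces that are stuck at both ends.

Second, encoder $j$ sends a hash of $\lceil6\log n\rceil$ bits, as in random binning~\cite{SW}. The hash is applied to the tuple of all matrices
\[
Y_{ij}'=(\alpha_{i^*j}^{-1},\omega_j)G_{ij},
\]
where $i<j$ lies in another pair and $G_{i^*j}$ is rigid. For these $i$, encoder $i^*$ has sent the exact permutation $\omega_i\alpha_{i^*j}$, which takes $Y_{ij}'$ to $\tilde G_{ij}$. Every piece that remains undecoded appears in one of these tuples. The decoder knows all entries of the tuple of encoder $j$ except those stuck at $i$, and each of those has at most $\kappa_{ij}$ candidates.

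For fixed $j$, the events that $G_{ij}$ is stuck at $i$ are independent, and their probabilities sum to at most $n^{-\varepsilon}$. So at most $\lceil5/\varepsilon\rceil$ of them occur, except with probability at most $n^{-5}$. By Lemma~\ref{lem:aut}, all $\kappa_{ij}$ are at most $m^{k_0}$, except with probability at most $n^2\rho^{20m}\le n^{-4}$. Outside these events, each tuple has $m^{O(1)}$ candidates, and a uniformly random hash function fails to single out the right one with probability at most $m^{O(1)}n^{-6}$. The total error probability is $O(n^{-4})$. Fix hash functions that achieve this.

The expected length is at most $H_G-\lfloor r/2\rfloor\log(m!/2)+O(r\log n)$. Since $\log n=O(m)=o(\log m!)$, this is $H_G-(\frac12-o(1))\log|\Gamma|$.
\end{proof}

\section{General Partitions}\label{sec:general}
We now allow blocks of different sizes. We also consider a weaker decoder, which has to output only the isomorphism class of $G$, again with probability at least $1-n^{-3}$. Let $\cost_{\mathrm{unl}}\le\cost$ be the least expected total length for this task.

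\begin{theorem}\label{thm:general}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] Suppose $r$ is fixed, every block has size $\Omega(n)$, $p$ is arbitrary, and $\min(q,1-q)\gg n^{-1}\log n$. Then there is a zero-error parallel code of expected length at most $H_S+r+o(1)$.
\item[(ii)] Fix $p,q\in(0,1)$. For every partition, $\cost_{\mathrm{unl}}\ge H_S-O(\log^2n)$, where the constant depends only on $p$ and $q$.
\end{enumerate}
\end{theorem}

Part (ii) gives $H_S$ an operational meaning even when $p=q$ and there are no communities. Suppose a dense Erd\H{o}s--R\'enyi graph is stored on two machines, each holding the adjacency lists of half of the vertices. Then the cost of its unlabeled version is $H_S+O(\log^2n)$, which exceeds the structural entropy of~\cite{CS} by $n+O(\log^2n)$ bits. At the other extreme, if every vertex encodes its own list, discarding all $n$ labels saves only $O(\log^2n)$ bits.

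We need a standard robust form of asymmetry; compare~\cite{KSV}.

\begin{lemma}\label{lem:robust}
Fix $p,q\in(0,1)$. There is $c>0$ such that, for every partition, $G$ has the following property with probability $1-e^{-\Omega(n)}$: for every $\varphi\in\Sym(V)$ that moves $s\ge1$ vertices, $G$ and $\varphi G$ differ in more than $csn$ pairs.
\end{lemma}

\begin{proof}
Such a $\varphi$ moves at least $s(n-2)/2$ pairs. Among them we can choose at least $s(n-2)/6$ disjoint sets $\{e,\varphi e\}$. The graph takes different values on $e$ and $\varphi e$ with probability at least $\delta=\min(p,q,1-p,1-q)$, independently for different sets. For small $c$, the Chernoff bound gives failure probability $e^{-\Omega(sn)}$. Now sum over $s$ and the at most $n^s$ choices of $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For (i), apply Theorem~\ref{thm:frames} with $W=\Gamma$. Since $\rho_2=1-2q(1-q)$, inequality~\eqref{eq:fix} gives $\bE|A_{ij}|\le\sum_{s,t\ge0}(n\rho_2^{\Omega(n)})^{s+t}=1+o(1)$. Hence $\bE\log\kappa_{ij}\le\log\bE|A_{ij}|=o(1)$.

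For (ii), fix a code. Let $\cD$ be the set of graphs that are decoded correctly and have the property in Lemma~\ref{lem:robust}. Two isomorphic graphs in $\cD$ that differ only inside a set $U$ of at most $cn$ vertices are equal. Indeed, if an isomorphism moves $s\ge1$ vertices, then every differing pair lies in $U$ and contains one of these vertices. So there are at most $csn$ such pairs, contrary to the property.

For $\pi\in\Sym(V)$, let $t(\pi)$ be the number of vertices that $\pi$ sends to another block, and let
\[
\cD_\pi=\{G\in\cD:\ \pi G\in\cD,\ M(\pi G)=M(G)\}.
\]
If $A$ is the union of a uniformly random set of blocks, the expected number of $v\notin A$ with $\pi v\in A$ is $t(\pi)/4$. So there are a union of blocks $A$ and a set $U$ with
\[
U\cap A=\emptyset,\qquad\pi U\subset A,\qquad|U|=\min(\lceil t(\pi)/4\rceil,\lfloor cn\rfloor)=\Omega(t(\pi)).
\]
Fix the values of $G$ on all pairs not contained in $U$. The encoders of the blocks in $A$ see no pair inside $U$, so their messages on $G$ are determined. The other encoders see no pair inside $\pi U$, so their messages on $\pi G$ are determined. For $G\in\cD_\pi$ this determines all of $M(G)$, hence the isomorphism class of $G$, and hence $G$ itself. Therefore $P(\cD_\pi)\le(1-\delta)^{\binom{|U|}2}$, with $\delta$ as in the proof of Lemma~\ref{lem:robust}.

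There are at most $n^{2t}|\Gamma|$ permutations with $t(\pi)=t$. Indeed, the map from $v$ to the block of $\pi v$ has at most $n^{2t}$ possibilities, and it determines $\pi$ up to $\Gamma$. Let $N(G)$ be the number of graphs in $\cD$ with the same messages as $G$. Then
\[
\bE[N\mathbf 1_\cD]\le\sum_\pi P(\cD_\pi)\le|\Gamma|\sum_{t=0}^nn^{2t}\,2^{O(t)-\Omega(t^2)}=|\Gamma|\,2^{O(\log^2n)}.
\]
Since $P(\cD)\ge1-2n^{-3}$, Jensen's inequality gives
\[
H(G\mid M)\le2+\log\bE[N\mid\cD]\le\log|\Gamma|+O(\log^2n).
\]
The expected length is at least $H_G-H(G\mid M)$, and~\eqref{eq:HS} completes the proof.
\end{proof}

\section{Conclusion}
For fixed edge probabilities and equal blocks above the size $m_*$, encoders that hold the adjacency lists of single blocks need no cascade to reach the partitioned structural entropy up to $o(n)$ bits. Just below $m_*$, the best possible saving is asymptotically half of that of a single encoder.

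For growing $m<\frac23m_*$ we have proved only that the saving is at most about one half. Larger groups of partner blocks suggest that further jumps occur there. We also do not know whether the half in Theorem~\ref{thm:main}(iii) can be reached with zero error, and we have not addressed the running time of the codes.

\end{document}
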